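# Bayesian Learning from a Sales Counter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many platforms display how many units of an item have been sold, but neither when they were sold nor how many visitors declined. We study Bayesian observational learning from such a counter. Agents arrive at random, at a known rate, during a long season of known length. They do not know their own slots, and they play a symmetric equilibrium. For binary quality and arbitrary non-revealing private signals, we give a necessary and sufficient condition for the fraction of wrong actions to vanish in all equilibria. Unbounded signals are not enough. The elasticity of the signal's ROC curve must also stay below the buyers' loss-to-gain ratio, and must converge at the origin either to zero or to that very ratio. For unbounded signals with continuous, strictly decreasing elasticity, we compute the limiting loss at every price. If agents are *ex ante* indifferent, Gaussian signals yield learning, with error of order $1/\log\log n$ in a market of size $n$, whereas uniformly distributed private beliefs leave an error probability of $3/2-1/\log 2$. Under the same indifference and with bounded signals, every equilibrium is asymptotically optimal among count-based rules, and deleting timestamps strictly improves welfare when arrivals are rare.**

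## I. Introduction

A shopper on an on-line platform is often told how many people have already bought an item. She is rarely told how many looked at it, or over what period. This paper asks when such a number aggregates the buyers' private information.

The question belongs to the theory of Bayesian observational learning [2], [3]. When all actions are observed, bounded signals allow wrong herds, while unbounded signals lead to the correct action [4]. Le, Subramanian and Berry showed that noise in the record can reduce the probability of a wrong cascade [5]. In [1] they let agents arrive at random and recorded only purchases. With binary signals, they found that the probability of a wrong cascade is not monotone in the arrival probability.

The agents of [1] see every empty slot, so they know how long each sale took. With such timing information, unbounded signals still give learning, as shown by Herrera and Hörner [6] for Poisson arrivals and by Zhao [7] for a broad class of garbled records. Monzón and Rapp [8] showed that learning also survives when agents do not know their positions but sample actions of both kinds.

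A counter hides both the refusals and the positions. This information structure is due to Guarino, Harmgart and Huck [9], the closest earlier work. They proved, for binary signals, that only buy cascades arise. To our knowledge, it has not been determined when a counter leads to learning.

We answer this question for general signals and every price. Let $\kappa$ be the loss from buying a bad item divided by the gain from buying a good one. Let $\theta\in[0,1]$ be the limit, when it exists, of the elasticity of the signal's ROC curve at the origin. Learning occurs in all symmetric equilibria exactly when favorable signals are unbounded, all elasticities are below $\kappa$, and

$$\theta=0\qquad\text{or}\qquad\theta=\kappa .$$

The two cases work in opposite ways. If $\theta=0$, a bad item almost never makes its first sale. If $\theta=\kappa$, it almost always does. It then sells so slowly and so predictably that the season ends just as its count becomes convincing. When $\theta$ takes any other value, every symmetric equilibrium fails to learn.

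The inference made at count zero also arises when an agent visits trading partners until one accepts. In that setting Lauermann and Wolinsky [10] showed that information aggregation depends on the tail of the signal, and Akkar [11] showed that better signals can lower surplus. Our case $\theta=0$ is an analogue of the thick-tail condition in [10]. Those markets close at the first sale, whereas the case $\theta=\kappa$ is produced by the later sales.

We also compute the loss when learning fails, and give three ways in which less information improves the outcome. For Poisson arrivals, we show that the dichotomy persists when agents have noisy private clocks.

Section II gives the model and Section III describes its equilibria. Section IV contains the results, and Section V concludes.

## II. Model

There are $T$ time slots. As in [1], an agent arrives in each slot independently with probability $a\in(0,1]$. The pair $(a,T)$ is commonly known, and $n=aT$ is the *market size*. All limits are taken along sequences of pairs $(a,T)$ with $n\to\infty$. Logarithms are natural.

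The item's value $V$ is good ($G$) or bad ($B$) with equal probability, independently of the arrivals. Buying costs $C\in(0,1)$ and returns $1$ if $V=G$ and $0$ otherwise. Not buying pays $0$. Put

$$\kappa=C/(1-C).$$

An unequal prior would only change $\kappa$. The payoffs in [1] correspond to $\kappa=1$.

Private signals are i.i.d. given $V$. Their laws $F_G\ne F_B$ are mutually absolutely continuous. Write $\Lambda=dF_G/dF_B$ and $L=\operatorname{ess\,sup}\Lambda\in(1,\infty]$.

An agent sees only her signal and the number $k$ of earlier sales. She regards her slot as uniformly distributed. A *strategy* assigns a possibly randomized test of the signal to each count $k\in\{0,\dots,T-1\}$. Let $\beta_k$ and $\gamma_k$ be the probabilities that this test buys under $B$ and under $G$.

Let $W_V(k)$ be the expected number of agents who see count $k$ in state $V$, so that $\sum_kW_V(k)=n$. On seeing $k$, an agent has odds $W_G(k):W_B(k)$. A strategy is a (symmetric) *equilibrium* if, for every $k$, its test maximizes $W_G(k)\gamma-\kappa W_B(k)\beta$ over all tests, with the $W_V(k)$ held fixed.

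The error rates and the *regret* are

$$e_G=\frac1n\sum_kW_G(k)(1-\gamma_k),\qquad e_B=\frac1n\sum_kW_B(k)\beta_k,\qquad \mathcal R=e_G+\kappa e_B .$$

The average payoff falls short of its full-information value by $(1-C)\mathcal R/2$. When $\kappa=1$, the probability of a wrong action is $\mathcal R/2$. We say that *learning holds* if $\mathcal R\to0$ along every sequence of markets and equilibria.

## III. Model properties and Bayesian updates

### A. A hypothesis testing view of the signal

The ROC curve $g(\beta)$ is the largest $\gamma$ among tests that buy with probability $\beta$ under $B$. It is continuous, concave and strictly increasing, with $g(0)=0$, $g(1)=1$ and $g(\beta)>\beta$ in between.

Let $\partial g(\beta)$ be the set of $r\ge0$ for which $\beta$ maximizes $g(x)-rx$ on $[0,1]$. The *elasticities* at $\beta\in(0,1]$ form the interval

$$U(\beta)=\{\beta r/g(\beta):r\in\partial g(\beta)\}\subset[0,1].$$

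For signals with continuous densities, this is the ratio of the two hazard rates at the test's threshold, whose monotonicity is studied in [6]. Concavity gives the following facts.

- **(E1)** As $\beta\to0$, both $g(\beta)/\beta$ and the elements of $\partial g(\beta)$ tend to $L$.
- **(E2)** The graph of $U$ is closed in $(0,1]\times[0,1]$. We have $0\in U(\beta)$ exactly when $\beta=1$, and $1\in U(\beta)$ only if $g(\beta)=L\beta$.
- **(E3)** Let $\Psi$ be continuous, with $\Psi(x)\le\max U(x)$ and $\Psi(y)\ge\min U(y)$. Then $\Psi(\beta)\in U(\beta)$ for some $\beta$ between $x$ and $y$.

For (E3), note that the sets $\{\Psi<\min U\}$ and $\{\Psi>\max U\}$ are open and disjoint.

If the elasticities converge as $\beta\to0$, we call the limit $\theta$. It equals $1$ when $L<\infty$, and also for Gaussian signals. It equals $\alpha/(\alpha+1)$ when the private belief exceeds $1-x$ with probability asymptotic to $cx^\alpha$. It equals $0$ when $\log\Lambda$ has a Pareto right tail under $G$.

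### B. Agents' decision rule

Let $\tau_k$ be the number of slots between sales $k$ and $k+1$, imagining that arrivals continue after slot $T$. These times are independent and geometric, with parameter $a\beta_k$ under $B$ and $a\gamma_k$ under $G$. Put

$$S_m=\tau_0+\dots+\tau_{m-1},\qquad Q_V(m)=\mathbb P_V(S_m\le T).$$

At most one agent buys at each count, so

$$Q_B(k+1)=\beta_kW_B(k),\qquad Q_G(k+1)=\gamma_kW_G(k).\tag{1}$$

An agent could ignore her signal and buy exactly when the count is at least $m$. Hence in equilibrium, for every $m\le T$,

$$\mathcal R\le\mathbb E_G\min(S_m/T,1)+\kappa\,\mathbb E_B(1-S_m/T)^+.\tag{2}$$

Given the tests at counts below $k$, let $\Psi_k(\beta)$ be the value of $\kappa Q_B(k+1)/Q_G(k+1)$ when the test $(\beta,g(\beta))$ is used at count $k$. Write

$$u_k=\Psi_k(\beta_k),\qquad r_k=\kappa W_B(k)/W_G(k).$$

**Lemma 1.** *Let $\kappa<L$. A strategy is an equilibrium if and only if, for every $k$,*

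$$\beta_k>0,\qquad\gamma_k=g(\beta_k),\qquad u_k\in U(\beta_k).\tag{3}$$

*Whichever solutions are chosen below count $k$, (3) has a solution at count $k$, and it has a largest one.*

*Proof.* Suppose (3) holds below $k$. Then $W_G(k),W_B(k)>0$, and optimality at $k$ means that $\gamma_k=g(\beta_k)$ and $r_k\in\partial g(\beta_k)$. For $\beta_k>0$, (1) gives $u_k=\beta_kr_k/\gamma_k$, so this is (3).

The ratio $r_k$ is continuous in $\beta_k\in[0,1]$. At $\beta_k=0$ it equals $\kappa\,\mathbb E_B(T-S_k)^+/\mathbb E_G(T-S_k)^+\le\kappa<L$. So $\beta_k=0$ is not optimal, and $\Psi_k<\min U$ near $0$ by (E1). Since $\min U(1)=0$, (E3) gives a solution. The set of solutions is compact by (E2). ☐

### C. Comparing the two states

Let $A(x)=1-(1-ax)^T$.

**Lemma 2.** *If (3) holds below count $k$, then for all $\beta\in(0,1]$,*

$$\Psi_k(\beta)\le\Psi_0(\beta)=\kappa\frac{A(\beta)}{A(g(\beta))}\le\kappa\min\Big\{1,\ \frac{\beta}{g(\beta)}+n\beta\Big\}.\tag{4}$$

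*Moreover $\Psi_k(\beta)\le u_{k-1}$ for $k\ge1$. Thus (3) implies $u_0\ge u_1\ge\cdots$.*

*Proof.* We use a standard stochastic-order argument. For a set $J$ of counts, let $H_V^J$ be the distribution function of $\sum_{j\in J}\tau_j$ in state $V$. Convolution preserves log-concavity of sequences without internal zeros [12], so $H_G^J$ is log-concave.

A geometric variable is distributed as one with a larger parameter plus an independent nonnegative variable. Hence $H_B^J(t)=\mathbb E\,H_G^J(t-Y)$ for some $Y\ge0$. By log-concavity, $H_B^J/H_G^J$ is nondecreasing on $t\ge|J|$.

Now let $J\subset J'$, and let $X$ be the sum of the $\tau_j$ over $J'\setminus J$. Since $X$ is stochastically larger under $B$,

$$H_B^{J'}(T)=\mathbb E_BH_B^J(T-X)\le\mathbb E_GH_B^J(T-X)\le\frac{H_B^J(T)}{H_G^J(T)}H_G^{J'}(T).$$

Apply this to $J'=\{0,\dots,k\}$, first with $J=\{k\}$ and then with $J=\{0,\dots,k-1\}$. The last inequality in (4) follows from $g(\beta)\ge\beta$ and $nx/(1+nx)\le A(x)\le nx$. ☐

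The next bound applies even to a planner who disregards incentives.

**Proposition 1.** *Every strategy satisfies $e_G+e_B\ge1/L$.*

*Proof.* Assume $L<\infty$, and let $K_t$ be the count after slot $t$. Run the market under $G$, but open each slot independently with probability $1/L$. The times between sales become geometric with parameters $a\gamma_k/L\le a\beta_k$. Thus $\mathbb E_BK_T\ge\mathbb E_GK_N$, where $N\sim\mathrm{Bin}(T,1/L)$ is independent of the count process. Therefore

$$n(1-e_G-e_B)=\mathbb E_GK_T-\mathbb E_BK_T\le a(T-\mathbb EN)=n(1-1/L).\qquad ☐$$

## IV. Analysis and Results

### A. When does a counter aggregate information?

**Theorem 1.**

1. *Learning holds if and only if $L=\infty$, every elasticity is less than $\kappa$, and $\theta$ exists and belongs to $\{0,\kappa\}$.*
2. *If $\theta$ exists and $\theta\notin\{0,\kappa\}$, then $\liminf\mathcal R>0$ along every sequence of markets and equilibria.*

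When $L=\infty$ and $\kappa\ge1$, every elasticity is automatically less than $\kappa$, by (E2). For the payoffs of [1], learning therefore holds exactly when $L=\infty$ and $\theta\in\{0,1\}$. It holds for Pareto and for Gaussian tails of $\log\Lambda$, and fails for the exponential tails that lie between them. Unless $\theta=0$, learning holds at no more than one price.

The proof of the case $\theta=\kappa$ also covers bounded signals.

**Theorem 2.** *If $\kappa=1$ and $L<\infty$, then $\mathcal R\to1/L$ along every sequence of equilibria.*

By Proposition 1, selfish agents then do asymptotically as well as any rule based on the count. The result does not depend on how rare the strongest signals are. For the binary signals of [1], with accuracy $p$, the error probability tends to $(1-p)/(2p)$. That special case is close to the analysis in [9].

*Proof of Theorem 2 and of sufficiency in Theorem 1.*

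*Case $\theta=0$.* If $\beta_0$ stayed away from zero along a subsequence, then $u_0\ge\kappa A(\beta_0)\to\kappa$. By (E2), some elasticity would equal $\kappa$, which is excluded. So $\beta_0\to0$, and hence $r_0\to\infty$ and $u_0\to0$. Taking $m=1$ in (2) gives

$$\mathcal R\le W_G(0)/n+\kappa Q_B(1)\le\kappa/r_0+u_0\to0.$$

*Case $\theta=\kappa$.* This includes Theorem 2. We first claim that

$$\min_k n\beta_k\to\infty.\tag{5}$$

Otherwise $n\beta_k\to c<\infty$ along a subsequence, for some counts $k$ depending on the market. Then $\beta_k\to0$, so $u_k\to\kappa$. Fix $L'\in(1,L)$. Eventually $\gamma_k\ge L'\beta_k$, and (4) gives

$$\limsup u_k\le\kappa\,\frac{1-e^{-c}}{1-e^{-L'c}}<\kappa,$$

where the fraction means $1/L'$ if $c=0$. This contradiction proves (5).

Fix $\eta\in(0,1)$. Let $m$ be the first index for which $\mathbb E_BS_m/T=\sum_{k<m}(n\beta_k)^{-1}$ is at least $1-\eta$. Such an $m\le T$ exists because $n\beta_k\le T$. By (5), this sum tends to $1-\eta$, and

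$$\operatorname{Var}_B(S_m/T)\le\sum_{k<m}(n\beta_k)^{-2}\to0.$$

Thus $S_m/T\to1-\eta$ in probability under $B$, and $Q_B(m)\to1$. Since $\kappa Q_B(m)\le u_k\le\kappa$ for $k<m$,

$$u_k\to\kappa\quad\text{uniformly over }k<m.\tag{6}$$

Any limit point $\beta$ of these $\beta_k$ is zero or has $\kappa\in U(\beta)$. The second possibility is excluded in Theorem 1, and it implies $g(\beta)=L\beta$ in Theorem 2. In either setting $\beta_k/\gamma_k\to1/L$ uniformly over $k<m$, where $1/\infty=0$.

It follows that $\mathbb E_GS_m/T\to(1-\eta)/L$. Now (2) gives $\limsup\mathcal R\le1/L+\kappa\eta$. Let $\eta\to0$. Proposition 1 supplies the matching lower bound in Theorem 2. ☐

The converse rests on one observation. If a single waiting time is comparable to the whole season, then a bad item that reaches a convincing count will sometimes reach it with much of the season left.

**Lemma 3.** *Let $\kappa<L$ and $\varepsilon\in(0,1)$. Suppose each equilibrium in a sequence satisfies:*

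- *(a) $n\beta_k\ge\varepsilon$ for all $k$;*
- *(b) $Q_B(k)\ge\varepsilon Q_G(k+1)$ whenever $\beta_k<\varepsilon$;*
- *(c) the first count $i$ with $\beta_i<\varepsilon$, if there is one, has $Q_B(i+1)\le1-\varepsilon$.*

*Then $\liminf\mathcal R>0$.*

*Proof.* Suppose $\mathcal R\to0$ along a subsequence, and put $J=\lfloor n/2\rfloor$. The number of arrivals divided by $n$ tends to $1$ in probability, and $e_G\to0$. Hence $Q_G(J)\to1$.

The count $i$ eventually exists, since otherwise $e_B\ge\varepsilon$. Under $B$, agents who see a count below $i$ buy with probability at least $\varepsilon$. Therefore $\mathbb E_B\min(S_i/T,1)\le e_B/\varepsilon\to0$, so $S_i/T\to0$ in probability under $B$. Since $iQ_B(i)\le ne_B$, eventually $i<J$. Condition (c) now forces $n\beta_i\le M$ for some constant $M$.

Let $k\ge i$ be the last count below $J$ with $\beta_k<\varepsilon$. By (b), eventually $Q_B(k)\ge\varepsilon/2$. We claim that for a small fixed $\eta>0$, eventually

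$$\mathbb P_B\big(S_k\le(1-2\eta)T\big)\ge\varepsilon/4.$$

For $k=i$ this has been shown. For $k>i$, the sum $S_k$ contains the independent term $\tau_i$, whose point probabilities are at most $M/T$. So $S_k$ lies in $((1-2\eta)T,T]$ with probability at most $M(2\eta+1/T)$, which proves the claim.

By (a), the independent event $\{\tau_k\le\eta T\}$ has probability bounded away from zero. After sale $k+1$, each slot produces a sale with probability at least $a\varepsilon$ until the count reaches $J$. A bad item therefore sells at least $\min(J,\varepsilon\eta n/2)$ units with probability bounded away from zero. This contradicts $e_B\to0$. ☐

*Proof of the rest of Theorem 1.* By Proposition 1, we may assume $L=\infty$.

*Part 2.* If $\theta>\kappa$, then $u_k\le\kappa$ keeps all $\beta_k$ above a positive constant. So $e_B$ is bounded away from zero.

If $0<\theta<\kappa$, every sufficiently small $\beta_k$ satisfies

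$$\theta/2\le u_k\le(\theta+\kappa)/2,\qquad\kappa\beta_k/\gamma_k\le\theta/4.$$

For these counts, (4) gives $n\beta_k\ge\theta/(4\kappa)$. Also $Q_B(k)\ge Q_B(k+1)=u_kQ_G(k+1)/\kappa$. Thus Lemma 3 applies with a small $\varepsilon$.

*Necessity in Part 1.* Suppose first that $\max U(b)\ge\kappa$ for some $b>0$. Choose the largest solution of (3) at every count. By (4) and (E3), $\beta_k\ge b$ for all $k$, so $e_B\ge b$.

It remains to treat the case in which all elasticities are below $\kappa$ but converge neither to $0$ nor to $\kappa$. By (E3), there are $\delta>0$ and arbitrarily small $b$ having an elasticity $v\in[\delta,\kappa-\delta]$.

Fix $M$ with $\kappa e^{-M}<\delta$, and let $T=\lceil M/b\rceil$. At $a=1$ we have $\Psi_0(b)\ge\kappa(1-e^{-M})>v$. As $a\to0$, $\Psi_0(b)$ tends to $\kappa b/g(b)$, which is below $\delta/2$ for small $b$. So some $a$ gives $\Psi_0(b)=v$. By (4), this market has $nb\ge\delta/(2\kappa)$, and so $n\to\infty$ as $b\to0$.

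Take $\beta_0=b$, and take the largest solution of (3) at each later count. We check the conditions of Lemma 3.

- (a) We have $\Psi_k(b)\le v$ by (4), so $\beta_k\ge b$ by (E3).
- (b) This is trivial for $k=0$. If $k\ge1$ and $\beta_k<1/2$, there is no solution in $[1/2,1]$, so $\Psi_k(1/2)>\max U(1/2)>0$. Raising $\beta_k$ to $1/2$ increases $Q_G(k+1)$ and keeps $Q_B(k+1)\le Q_B(k)$. Hence $\kappa Q_B(k)/Q_G(k+1)\ge\Psi_k(1/2)$.
- (c) Here $i=0$, and $Q_B(1)\le v/\kappa\le1-\delta/\kappa$.

So learning fails. ☐

### B. The size of the loss

In this subsection, assume that $L=\infty$, that $g$ is continuously differentiable on $(0,1]$, and that $\beta g'(\beta)/g(\beta)$ is strictly decreasing. Then $\theta\in(0,1]$ exists. Each $v\in(0,\theta)$ is an elasticity at exactly one point $b=b(v)\in(0,1]$. Define

$$h(v)=bv+\frac{b\,(1-g(b))}{g(b)}.$$

**Theorem 3.** *Under these assumptions, along every sequence of equilibria,*

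$$\lim\mathcal R=\begin{cases}h(\kappa),&\kappa<\theta,\\[2pt]0,&\kappa=\theta,\\[2pt]\displaystyle\frac1{\log\frac{\kappa}{\kappa-\theta}}\int_0^\theta\frac{h(v)}{\kappa-v}\,dv,&\kappa>\theta.\end{cases}$$

Since $h(v)\to0$ as $v\to\theta$, the limit is continuous at $\kappa=\theta$. Thus prices close to the critical one give a small limiting loss.

For example, take signal densities $2s$ and $2(1-s)$ on $[0,1]$, so that private beliefs are uniform. Then $g(\beta)=2\sqrt\beta-\beta$ and $\theta=1/2$. Learning holds at the price $C=1/3$ and at no other. For $\kappa=1$, the substitution $w=1/(1-v)$ gives $h=3-w-2/w$, and the integral equals $3\log2-2$. The error probability therefore tends to

$$\frac32-\frac1{\log2}\approx0.0573.$$

**Theorem 4.** *Let $\kappa=1$, $F_G=N(d,1)$ and $F_B=N(0,1)$, with $d>0$. Along every sequence of equilibria, the error probability is asymptotic to $I/\log\log n$, where*

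$$I=\int_0^1\frac{h(v)}{1-v}\,dv\in(0,\infty).$$

To prove these theorems, put $r=vg(b)/b$ and $D(v)=h(v)/v=b+(1-g(b))/r$. The point $b$ maximizes $g(x)-rx$. Comparing it with $x=1$ and $x=0$ gives $D\le\min(1,1/r)$. So $D$ is continuous and bounded, and it vanishes as $v\to\theta$. The definition of the regret becomes

$$n\mathcal R=\kappa\sum_kW_B(k)D(u_k).\tag{7}$$

By Lemma 2, $\beta_0\le\beta_1\le\cdots$. Set $\lambda=n\beta_0$ and $\Delta=\beta_0/\beta_1$. Let $\mu_n$ be the measure that puts mass $\beta_0W_B(k)$ at $u_k$ for each $k$. Its total mass is $\lambda$, and (7) reads

$$\lambda\mathcal R=\kappa\int D\,d\mu_n.\tag{8}$$

If $\kappa\ge\theta$, all elasticities are below $\kappa$, so $\beta_0\to0$ and $r_0\to\infty$ as before. By (4), $r_0\le\kappa(1+n\gamma_0)$, so $n\gamma_0\to\infty$. It follows that $A(\beta_0)\to\theta/\kappa$, and hence

$$\lambda\to\lambda^*:=-\log(1-\theta/\kappa)\in(0,\infty].$$

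**Lemma 4.** *If $\kappa\ge\theta$ and $\lambda\Delta\to0$, then for every $v\in(0,\theta)$,*

$$\mu_n((0,v])\to\int_0^{v/\kappa}\frac{x}{1-x}\,dx.$$

*Proof.* For $m\ge1$, let

$$Z_m=a\beta_0(T-\tau_1-\dots-\tau_{m-1}),\qquad\zeta_m=\mathbb E_BZ_m=\lambda-\sum_{j=1}^{m-1}\beta_0/\beta_j .$$

The sequence $\zeta_m$ decreases from $\lambda$ in steps of at most $\Delta\to0$. Let $m^*$ be the first index with $\zeta_m\le\Delta$. It exists because $\zeta_T\le\beta_0\le\Delta$. For $m\le m^*$,

$$\operatorname{Var}_BZ_m\le\sum_{j=1}^{m-1}(\beta_0/\beta_j)^2\le\lambda\Delta\to0.$$

Integrating out the geometric variable $\tau_0$ gives, uniformly in $m\le m^*$,

$$Q_B(m)=1-e^{-\zeta_m}+o(1),$$

$$\beta_0\sum_{k\ge m}W_B(k)=\mathbb E_BZ_m^+-Q_B(m)=\zeta_m-1+e^{-\zeta_m}+o(1).\tag{9}$$

Given $\zeta\in(0,\lambda^*)$, choose $m\le m^*$ with $\zeta_m\to\zeta$. Under $G$, the variable $Z_m$ is stochastically larger than under $B$, and $a\beta_0\tau_0$ has mean $\beta_0/\gamma_0\to0$. So $Q_G(m)\to1$ and $u_{m-1}\to\kappa(1-e^{-\zeta})$.

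The $u_k$ are monotone. The claim therefore follows from (9) by taking $\zeta$ on either side of $-\log(1-v/\kappa)$. ☐

*Proof of Theorem 3.* The case $\kappa=\theta$ is part of Theorem 1.

If $\kappa<\theta$, then $\beta_k\ge b(\kappa)$ for all $k$. So (5) holds, and (6) follows as before. The counts in (6) carry a fraction $1-\eta+o(1)$ of the total weight $\sum_kW_B(k)$. Letting $\eta\to0$ in (7) gives $\mathcal R\to\kappa D(\kappa)=h(\kappa)$.

If $\kappa>\theta$, then $\lambda^*<\infty$. Suppose $\beta_1/\beta_0$ is bounded along a subsequence. Then $u_1\to\theta$ and $Q_G(2)\to1$, so $Q_B(1)-Q_B(2)\to0$. But this difference is at least $\mathbb P_B(\tau_0\le T<\tau_1)$, which is bounded away from zero because $n\beta_1$ is bounded.

Hence $\Delta\to0$ and Lemma 4 applies. The measures $\mu_n$ have bounded mass and $D$ vanishes at $\theta$. Passing to the limit in (8) gives the formula. ☐

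*Proof of Theorem 4.* For the test with threshold $z$, the slope of $g$ is $r=e^{dz-d^2/2}$. The elasticity is $u=M(z)/M(z-d)$, where

$$M(z)=\int_0^\infty e^{-zs-s^2/2}\,ds$$

is the Mills ratio. This function is strictly log-convex, so $u$ is strictly decreasing in $\beta$. As $z\to\infty$, we have $M(z)=1/z+O(z^{-3})$. Thus

$$1-u=\frac dz\big(1+O(1/z)\big),\qquad z\sim\sqrt{2\log(1/\beta)}.\tag{10}$$

Let $z_k$ be the threshold at count $k$.

*Step 1: the first count.* We know that $\lambda\to\infty$ and $\gamma_0/\beta_0\to\infty$. So $1-u_0\sim(1-a\beta_0)^T\le e^{-\lambda}$. Since $\beta_0\ge1/n$, (10) gives $\lambda=O(\log\log n)$. Consequently $z_0\sim\sqrt{2\log n}$ and $e^{-\lambda}\sim d/z_0$, so

$$\lambda\sim\tfrac12\log\log n.$$

*Step 2: $\lambda\Delta\to0$.* The quantity $n\gamma_0\ge r_0-1$ exceeds every power of $\log n$. So $1-Q_G(2)=O(1/n)$, and $u_k=Q_B(k+1)+O(1/n)$ for $k=0,1$. Summing over the slot of the first sale gives

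$$Q_B(1)-Q_B(2)\ge(1-a\beta_0)^T\,\Delta\,A(\beta_1).$$

Suppose $\Delta\ge\lambda^{-2}$ along a subsequence. Then eventually $(1-u_1)/(1-u_0)\ge1+1/(2\lambda^2)$. On the other hand, $\beta_1\le\lambda^2\beta_0$ implies $z_1=z_0-o(1)$. By (10), the same ratio is then $1+O(1/\sqrt{\log n})$, a contradiction. So eventually $\Delta<\lambda^{-2}$, and Lemma 4 applies.

*Step 3: uniform integrability.* We show that for large $n$ and all $v\in(0,1)$,

$$\mu_n((0,v])\le1-\log(1-v).\tag{11}$$

Let $m$ be the first count with $u_m\le v$. If there is none, the mass is zero. If $m=0$, the mass is $\lambda$, and $v\ge u_0\ge1-e^{-\lambda}$. If $m\ge m^*$, the mass is $o(1)$ by (9). Otherwise,

$$1-v\le1-Q_B(m+1)\le\mathbb E_B(1-a\beta_0)^{T-\tau_1-\dots-\tau_m}=(1-a\beta_0)^T\prod_{j=1}^m\frac1{1-\beta_0/\beta_j}.$$

The right side is at most $e^{-\zeta_{m+1}+\lambda\Delta}$, so (9) gives (11).

By (10), $D(v)\le1/r\le e^{-c/(1-v)}$ near $v=1$, for some $c>0$. Summing over dyadic ranges of $1-v$ and using (11), the contribution of $(v,1)$ to $\int D\,d\mu_n$ tends to zero as $v\to1$, uniformly in large $n$. Thus $I<\infty$, and (8) gives $\lambda\mathcal R\to I$. The error probability is $\mathcal R/2\sim I/\log\log n$. ☐

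### C. When less information is better

In [1] and [5], degrading the record can change the probability of a wrong cascade in either direction. The next three results give gains in average welfare. In the last two, the loss vanishes entirely.

**Corollary 1 (deleting timestamps).** *Let $\kappa=1$, $L<\infty$ and $l:=\operatorname{ess\,inf}\Lambda>0$. For every sufficiently small $a$ and all sufficiently large $T$, every counter equilibrium has a strictly smaller error probability than every equilibrium with the slot-by-slot record of [1].*

*Proof.* Let $\ell$ be the likelihood ratio of that record, for $G$ against $B$, so that $\mathbb E_B\ell=1$. It moves only while $1/L\le\ell\le1/l$. Each slot multiplies it by a factor in $[1-a,L]$. Thus it stays in $[x,y]$, where $x=(1-a)/L$ and $y=L/l$.

Twice an agent's error probability equals $\mathbb E_B\psi(\ell)$, where $\psi(t)=\mathbb E_B\min(1,t\Lambda)$. This function is concave, with $\psi(x)=x$ and $\psi(y)=1$. Hence

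$$\mathbb E_B\psi(\ell)\ge x+\frac{(1-x)^2}{y-x}.$$

The right side exceeds $1/L$ for small $a$. Now apply Theorem 2. ☐

**Corollary 2 (adding noise to signals).** *Let $\kappa=1$. Every signal with $L=\infty$ has a garbling for which learning holds.*

*Proof.* By Blackwell's theorem for two states [13], one signal is a garbling of another exactly when its ROC curve lies below the other's. It suffices to find such a curve with $L=\infty$ and $\theta=1$.

The function $\chi(\beta)=(g(\beta)-\beta)/(\beta(1-\beta))$ is at least some $3c>0$ on $(0,1)$, and it tends to infinity at $0$. Choose $b_1=1$ and $0<b_{j+1}\le b_j/2$ so that $\chi\ge c(j+2)$ on $(0,b_j)$. Put

$$f(\beta)=\sum_{j\ge1}\min(\beta,b_j),\qquad\tilde g(\beta)=\beta+c(1-\beta)f(\beta).$$

On $(b_{j+1},b_j)$ we have $f'=j$ and $j\beta\le f\le(j+2)\beta$. So $\tilde g\le g$. The curve $\tilde g$ is continuous and concave, with $\tilde g(0)=0$ and $\tilde g(1)=1$. Both its slope and $\tilde g(\beta)/\beta$ are asymptotic to $cj$ as $\beta\to0$. ☐

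A platform cannot usually alter private signals, but it can replace the counter by a bestseller badge.

**Proposition 2 (showing one bit).** *Suppose $L=\infty$ and every elasticity is less than $\kappa$, as is automatic for $\kappa\ge1$. There are thresholds $m_n$ such that, if agents see only whether sales have reached $m_n$, then $\mathcal R\to0$ in every symmetric equilibrium.*

*Proof.* Equilibria exist by Kakutani's theorem. Fix $\delta\in(0,1/2)$ and let $m=\lceil\delta n\rceil$. Let $W_V$ be the expected number of agents who see no badge, and let $(\beta,\gamma)$ be their test. Then $\gamma=g(\beta)$ and $r=\kappa W_B/W_G\in\partial g(\beta)$, so $\beta>0$. Moreover,

$$\beta W_B=\mathbb E\min(\mathrm{Bin}(T,a\beta),m),\qquad\gamma W_G=\mathbb E\min(\mathrm{Bin}(T,a\gamma),m).$$

If $\beta$ had a limit point above $\delta$, both quantities would be asymptotic to $m$ along a subsequence. The elasticity $\beta r/\gamma$ would then tend to $\kappa$, which (E2) and the hypothesis exclude. Thus $\limsup\beta\le\delta$.

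It follows that $W_B/n\to1$ by the law of large numbers, and that eventually $r\ge\max\partial g(2\delta)$. An agent can buy exactly when she sees the badge, so

$$\mathcal R\le W_G/n+\kappa(1-W_B/n)\le\kappa/\max\partial g(2\delta)+o(1).$$

Let $\delta\to0$ sufficiently slowly and use (E1). ☐

### D. Agents with noisy clocks

The dichotomy does not require total ignorance of time. To show this, let arrivals be Poisson with rate $n$ on $[0,1]$, which is the limit $a\to0$ of the model.

An agent arriving at time $t$ now also sees a private clock reading $y$ from a finite set. It is drawn with probability $w(y|t)$, independently of everything else. We assume that $w$ is positive, continuously differentiable in $t$, and independent of $n$. Then $|\partial_t\log w|\le M$ for some constant $M$, which may be arbitrarily large. Equilibria exist by applying Kakutani's theorem one count at a time.

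**Theorem 5.** *In this model, suppose $L=\infty$, every elasticity is less than $\kappa$, and $\theta$ exists. If $\theta\in\{0,\kappa\}$, then $\mathcal R\to0$ along every sequence of symmetric equilibria. Otherwise $\liminf\mathcal R>0$ along every such sequence.*

*Proof.* Keep the definitions $r_k=\kappa W_B(k)/W_G(k)$ and $u_k=\kappa Q_B(k+1)/Q_G(k+1)$. Inequality (2) holds with $T=1$, for every $m$.

A reading changes an agent's odds by a factor of at most $e^M$. So the test at $(k,y)$ has a slope within a factor $e^M$ of $r_k$, and $\beta_{k,y}>0$. Summing (1) over readings shows that $u_k$ is a weighted average of the elasticities of these tests. This gives two facts.

- **(A)** If $r_k\to\infty$, then $u_k\to\theta$.
- **(B)** If $r_k\le\bar r$, then all $\beta_{k,y}\ge\varepsilon$ and $u_k\le\kappa-\varepsilon$, where $\varepsilon=\varepsilon(\bar r)>0$.

Under $B$, sales at count $k$ have intensity $n\beta_k(t)$, where $\beta_k(t)=\sum_yw(y|t)\beta_{k,y}$. Extend this function as a constant after $t=1$, and write $\beta_k=\beta_k(0)$. Define $\gamma_k$ likewise. Construct the sale times from independent unit exponentials $\xi_k$ by

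$$\int_{S_k}^{S_{k+1}}n\beta_k(t)\,dt=\xi_k.$$

Then $\partial S_{k+1}/\partial S_k=\beta_k(S_k)/\beta_k(S_{k+1})$. The absolute value of its logarithm is at most $M$ times the length of $[S_k,S_{k+1}]\cap[0,1]$. By the chain rule, $\partial S_m/\partial\xi_k$ is within a factor $e^M$ of $1/(n\beta_k)$ for $k<m$.

In particular, $S_m$ has density at most $e^Mn\beta_0$ for $m\ge1$. The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes from resampling each coordinate. It gives

$$\operatorname{Var}_BS_m\le e^{2M}\sum_{k<m}(n\beta_k)^{-2}\le\frac{e^{3M}\,\mathbb E_BS_m}{\min_{k<m}n\beta_k}.\tag{12}$$

The same bound holds under $G$, with $\gamma_k$ in place of $\beta_k$.

If $r_0$ were bounded along a subsequence, (B) would give both $Q_B(1)\to1$ and $u_0\le\kappa-\varepsilon$, which is impossible. So $r_0\to\infty$. Hence $Q_G(1)\ge1-\kappa/r_0\to1$, and $Q_B(1)\to\theta/\kappa$ by (A).

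*Case $\theta=0$.* Apply (2) with $m=1$.

*Case $0<\theta<\kappa$.* Here $n\beta_0$ is bounded, so the $S_m$ have uniformly bounded densities under $B$. Suppose $\mathcal R\to0$ along a subsequence. Then $Q_G(J)\to1$ for $J=\lfloor n/2\rfloor$.

Choose $\bar r$ so that $r_k>\bar r$ implies $u_k\ge\theta/2$. Let $k$ be the last count below $J$ with $r_k>\bar r$. Eventually $Q_B(k+1)\ge\theta/(4\kappa)$, and so $\mathbb P_B(S_{k+1}\le1-\eta)\ge\theta/(8\kappa)$ for a fixed $\eta>0$. By (B), sales then proceed at rate at least $\varepsilon n$ until the count reaches $J$. This contradicts $e_B\to0$.

*Case $\theta=\kappa$.* Fix $\bar r>2\kappa$, and let $m$ be the first count with $r_m\le\bar r$. It exists because $W_G$ and $W_B$ have the same sum. We have $\mathbb E_G\min(S_m,1)\le\kappa/\bar r<1/2$. Hence for $k<m$,

$$\tfrac12\le Q_G(k+1)\le e^M\gamma_kW_G(k)\le\kappa e^Mn\gamma_k/r_k.$$

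If $n\gamma_k$ were bounded along a subsequence, $r_k$ would be bounded too, contradicting (B). So $\min_{k<m}n\gamma_k\to\infty$. By (12) and Chebyshev's inequality, $\limsup\mathbb E_GS_m\le\kappa/\bar r$ and $Q_G(m)\to1$.

Next suppose $n\beta_k$ is bounded along a subsequence, for some counts $k<m$. Then $r_k\to\infty$ by (B), so $Q_B(k+1)\to1$ by (A). This contradicts $Q_B(k+1)\le1-\exp(-e^Mn\beta_k)$. Using (B) at count $m$, we conclude that $\min_{k\le m}n\beta_k\to\infty$.

Finally, (B) gives $Q_B(m+1)\le1-\varepsilon/\kappa$. By (12), this forces $\liminf\mathbb E_BS_{m+1}\ge1$ and $\mathbb E_B(1-S_{m+1})^+\to0$. Also $W_G(m)\le1/\varepsilon$. Applying (2) at $m+1$ yields $\limsup\mathcal R\le\kappa/\bar r$. Let $\bar r\to\infty$. ☐

## V. Conclusions and Future Work

We characterized when a sales counter aggregates information in all symmetric equilibria of a large market of known expected size. Besides unbounded favorable signals, the elasticity of the signal must stay below the buyers' loss-to-gain ratio, and must converge either to zero or to that ratio. Signals such as the Gaussian therefore yield learning at exactly one price. A suitably chosen one-bit badge yields learning for every signal with $L=\infty$, at every price $C\ge1/2$.

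Several questions remain. The case $\theta=\kappa$ relies on the end of the season being predictable, and we have not treated markets whose size is uncertain to first order. We have also not considered agents who choose when to buy, or a seller who adjusts the price as the counter rises.
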